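\documentclass[journal, a4paper, 11pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\title{Coded FFT with Local Encoding and\\ Thresholds for Its Communication Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a coded version of the distributed ``transpose'' algorithm for an FFT of length $N=N_1N_2$ in which all encoding is local. It runs on $P$ processors, and any $K$ of them suffice after each FFT stage. Jeong, Low and Grover showed that coding adds negligible bandwidth when $P-K=o(\log K)$. In their model, where final decoding is not charged, our overhead is negligible in both rounds and bandwidth for $P\le K^{1+o(1)}$ in the minimum-round regime, and for $P-K=o(K)$ at every radix of the standard all-to-all algorithm. The first range is optimal for linear two-stage algorithms. The second is optimal in the minimum-bandwidth regime among such algorithms with a column-wise first code and $P\le 3K/2$. If $K^2=o(N_2)$, the output is decoded by scalar MDS decoding and rescaling. Otherwise, final decoding takes $O(\log K)$ further local operations per symbol.
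\end{abstract}

\section{Introduction}
A large Fast Fourier Transform (FFT) is usually computed in two stages of local FFTs, each preceded by a global transpose of the data. Every processor depends on every other one after a transpose, so a single failure can stop the whole computation. Erasure codes remove this weakness. Since communication dominates the running time, they are attractive only if they add little communication.

Checksums for numerical algorithms go back to Huang and Abraham \cite{huang}, and were applied to FFT networks by Jou and Abraham \cite{jou}. Yu, Maddah-Ali and Avestimehr \cite{yu} used maximum distance separable (MDS) codes for the FFT in a system with a master node. Our starting point is the masterless algorithm of Jeong, Low and Grover \cite{jlg}, which protects each stage with a $(P,K)$ MDS code. The twiddle factors between the stages do not commute with their codes, so they perform the second encoding as a separate collective operation. With $R=P-K$ parity processors and $n=N/K$ symbols per processor, it takes $O(\log K)$ rounds and bandwidth $O(Rn)$. The two transposes take about $2\log_2K$ rounds and bandwidth $n\log_2K$. This comparison gives their main theorem: the overhead is negligible if $R=o(\log K)$.

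The best later bounds that we know for this operation are due to Wang and Raviv \cite{wr22,wr24}, who state them over finite fields. They reduce the bandwidth to $O(\sqrt R\,n)$ for arbitrary codes, and to $O(n\log R)$ for suitably structured Reed--Solomon codes. In the coded FFT, these bounds allow $R=o(\log^2K)$ and $R=K^{o(1)}$, respectively. In all these results only the \emph{bandwidth} overhead is negligible. Each parity block depends on $K$ processors, so a separate encoding step adds at least $\log_2K$ rounds, even when $R=1$.

We remove the separate step. The main idea is to run the first code along the diagonals of the intermediate matrix. Up to row and column scalings, the twiddle factors are constant on diagonals, and so they commute with such a code. Our contributions are as follows.
\begin{itemize}
\item We construct a coded FFT whose only communication is two transposes (Section~\ref{sec:coding}). Its output code is a rescaled scalar MDS code if $K^2=o(N_2)$, and otherwise an MDS array code that needs more local work to decode.
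\item We show that its overhead is negligible in both rounds and bandwidth for $P\le K^{1+o(1)}$ in the minimum-round regime studied in \cite{jlg}, and for $R=o(K)$ at every radix. We prove matching converses at the two extreme radices, for the linear algorithms of Definition~\ref{def:two}; the one for minimum bandwidth assumes a column-wise first code and $R\le K/2$ (Theorem~\ref{thm:main}).
\item We show that even with the codes of \cite{jlg} unchanged, and under their assumption $K=o(\sqrt N)$, the bandwidth overhead can be made negligible for all $R=o(K)$ (Theorem~\ref{thm:plain}).
\end{itemize}

\section{System Model and Preliminaries}
We write $[p]=\{0,\dots,p-1\}$ and $\log=\log_2$. Asymptotic statements refer to $K\to\infty$, with the other parameters depending on $K$.

\subsection{Distributed Computing Model}
There are $P=K+R$ processors, with $K\ge2$ and $R\ge1$, and no master or shared memory. Those in $[K]$ are \emph{systematic} and the others are \emph{parity} processors. Let $N=N_1N_2$, where $K$ divides both factors, and put
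\[
M=N_1/K,\qquad L=N_2/K,\qquad n=N/K,\qquad m=N/K^2=ML.
\]
The task is to compute the discrete Fourier transform $F_N\bm x$ of $\bm x\in\mathbb C^N$. A symbol is one complex number. Processor $c\in[K]$ starts with the input block $x_{cn},\dots,x_{cn+n-1}$. In \cite{jlg} it is also assumed that $N_1,N_2=\Theta(\sqrt N)$, $K=o(\sqrt N)$ and $R\ll K$. We make such assumptions only where we state them.

\subsection{Fault Model}
In each of the two FFT stages, an arbitrary set of at most $R$ processors may lose its data. A set of $K$ successful processors is then known to all. As in \cite{jlg}, communication, coding and twiddle multiplication are reliable, and processors that failed in the first stage are available afterwards without their data. We let them forward messages as well as receive them. Also as in \cite[Remark 2]{jlg}, the output is left in coded form, and its final decoding is not charged (but see Remark~\ref{rem:last}).

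\subsection{Communication Model}
The network is fully connected. In one round, each processor can send one message and receive one message. An algorithm with $C_1$ rounds takes time
\[
T=C_1\alpha+C_2\beta ,
\]
where the \emph{bandwidth} $C_2$ is the sum over the rounds of the length of the longest message. Local arithmetic is not part of this cost.

\subsection{Distributed FFT Algorithm}
Let $\omega=\exp(-2\pi\sqrt{-1}/N)$. For $s\in[N_1]$ and $t,k\in[N_2]$, define $N_1$-by-$N_2$ matrices by
\[
X[s,t]=x_{s+N_1t},\qquad Y[s,k]=\sum_{t\in[N_2]}X[s,t]\,\omega^{N_1tk},\qquad W[s,k]=\omega^{sk}\,Y[s,k],\qquad Z=F_{N_1}W .
\]
By the Cooley--Tukey identity, $Z[l,k]$ is entry $lN_2+k$ of $F_N\bm x$. The numbers $\omega^{sk}$ are the twiddle factors. Column indices of $Y=XF_{N_2}$, and of its coded versions below, are read modulo $N_2$. For $b\in[K]$, let $W_b$ and $Z_b$ consist of columns $bL,\dots,bL+L-1$ of $W$ and $Z$.

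\begin{algorithm}[Uncoded transpose algorithm]\label{alg:un}\mbox{}
\begin{enumerate}
\item Transpose, so that each of the $K$ processors holds $M$ consecutive rows of $X$.
\item Compute the row FFTs, which give $Y$.
\item Transpose, so that processor $b$ holds the $b$-th group of $L$ columns of $Y$.
\item Multiply by the twiddle factors to get $W_b$.
\item Compute the column FFTs $Z_b=F_{N_1}W_b$.
\end{enumerate}
\end{algorithm}

Throughout, $G$ and $H$ are $K$-by-$P$ generator matrices of arbitrary systematic MDS codes over $\mathbb C$. That is, their first $K$ columns form the identity and any $K$ columns are independent. In the coded algorithm of \cite{jlg}, the first-stage input of processor $i$ is $\sum_aG_{a,i}X^{\rm row}_a$, where $X^{\rm row}_a$ is the $a$-th group of $M$ rows. The second-stage inputs are $\sum_bH_{b,j}W_b$ for $j\in[P]$.

\section{Coded Distributed FFT}\label{sec:coding}
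Remark 1 of \cite{jlg} explains why the second encoding of that algorithm cannot simply be moved in front of the transpose. We get around this by changing the codes. Bluestein's identity \cite{bluestein},
\[
2sk=s^2+k^2-(k-s)^2,
\]
writes a twiddle factor as a row factor, a column factor and a function of $k-s$. The last factor commutes with any code that combines only entries with the same value of $k-s$. Parities along diagonals are familiar from array codes such as EVENODD \cite{evenodd}. Here they cost no communication, because a cyclic shift of a row of $Y$ is an entrywise scaling of that row of $X$.

Diagonals cross the boundaries between column groups, so each message will carry a few extra columns. A parameter controls their number. Fix a divisor $d$ of $K$, and put
\begin{equation}\label{eq:delta}
h=K/d,\qquad \theta(a)=\lfloor a/d\rfloor\in[h]\quad(a\in[K]),\qquad \delta=\frac{h-1}{L}<\frac{K^2}{dN_2}.
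\end{equation}
The basic case is $d=1$, in which row $Ku+a$ is shifted by $a$ places. For $b\in[K]$, define two unitary operators on $N_1$-by-$L$ matrices:
\[
(\Lambda_bA)[s,v]=\omega^{-bL(dv+(s\bmod d))}A[s,v],\qquad \Gamma_bA=F_{N_1}\Lambda_b(F_{N_1}^{-1}A).
\]
Starred steps below are the coding steps. All of them are local.

\begin{algorithm}[Coded FFT with local encoding]\label{alg:co}\mbox{}
\begin{enumerate}
\item * Each systematic processor computes, for its own $L$ columns $t$ and all $i\in[P]$, $u\in[M]$,
\[
\tilde X_i[u,t]=\sum_{a\in[K]}G_{a,i}\,\omega^{N_1\theta(a)t}\,X[Ku+a,t].
\]
\item Transpose, so that processor $i$ holds $\tilde X_i$. Each sender has $m$ symbols for each processor.
\item Processor $i$ computes $\tilde Y_i=\tilde X_iF_{N_2}$. Let $S$ be a set of $K$ successful processors.
\item * Each $i\in S$ computes, for all $j\in[P]$, $u\in[M]$ and integers $w$ with $-h<w<L$,
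\[
\mu_{i,j}[u,w]=\sum_{b\in[K]}H_{b,j}\,\omega^{bL(Ku-dw)}\,\tilde Y_i[u,bL+w].
\]
\item Transpose, so that processor $j$ holds $\mu_{i,j}$ for all $i\in S$. Each $\mu_{i,j}$ has $M(L+h-1)=(1+\delta)m$ symbols.
\item * Processor $j$ solves the $K$ equations $\mu_{i,j}=\sum_{a\in[K]}G_{a,i}\,\nu_{a,j}$, $i\in S$, for the arrays $\nu_{a,j}$.
\item Processor $j$ forms the $N_1$-by-$L$ matrix
\[
V_j[s,v]=\omega^{sv}\,\nu_{a,j}[u,v-\theta(a)],\qquad s=Ku+a,\quad a\in[K].
\]
It sets $\tilde W_j=\Lambda_j^{-1}V_j$ if $j<K$, and $\tilde W_j=V_j$ otherwise.
\item Processor $j$ computes $\tilde Z_j=F_{N_1}\tilde W_j$.
\end{enumerate}
\end{algorithm}

In each FFT stage a processor transforms exactly $n$ symbols, as in Algorithm~\ref{alg:un}. Apart from this, it encodes or decodes $O((1+\delta)m)$ scalar codewords and performs $O((1+\delta)n)$ multiplications.

\begin{theorem}\label{thm:correct}
For every $P>K$, every divisor $d$ of $K$ and every set $S$ of $K$ processors, Algorithm~\ref{alg:co} produces
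\begin{equation}\label{eq:out}
\tilde Z_j=Z_j\quad(j<K),\qquad \tilde Z_j=\sum_{b\in[K]}H_{b,j}\,\Gamma_bZ_b\quad(j\ge K).
\end{equation}
The outputs of any $K$ processors determine $Z$.
\end{theorem}
\begin{proof}
The scaling in Step 1 shifts the row transforms, so
\[
\tilde Y_i[u,k]=\sum_{a}G_{a,i}\,Y[Ku+a,\,k+\theta(a)].
\]
The coefficients in Step 4 do not depend on $i$. Hence the equations in Step 6 are satisfied by
\[
\nu_{a,j}[u,w]=\sum_bH_{b,j}\,\omega^{bL(Ku-dw)}\,Y[Ku+a,\,bL+w+\theta(a)].
\]
This is their only solution, since the columns of $G$ indexed by $S$ are independent. For $v\in[L]$, the index $w=v-\theta(a)$ satisfies $-h<w<L$. So Step 7 is well defined, and
\[
V_j[s,v]=\sum_bH_{b,j}\,\omega^{sv+bL(Ku+d\theta(a)-dv)}\,Y[s,bL+v].
\]
As $d$ divides $K$, we have $Ku+d\theta(a)=s-(s\bmod d)$. The exponent therefore equals
\[
s(bL+v)-bL\bigl(dv+(s\bmod d)\bigr),
\]
which shows that $V_j=\sum_bH_{b,j}\Lambda_bW_b$. For $j<K$ this is $\Lambda_jW_j$, so $\tilde W_j=W_j$. Multiplying by $F_{N_1}$ gives \eqref{eq:out}.

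To decode, apply $\Gamma_j$ to each available output with $j<K$. We then have $K$ coordinates of the $H$-encoding of $(\Gamma_bZ_b)_{b\in[K]}$. These determine every $\Gamma_bZ_b$, and hence every $Z_b$.
\end{proof}

\begin{remark}[Choice of $d$]\label{rem:d}
We will need $\delta\to0$. If $K^2=o(N_2)$, we can take $d=1$. This covers $K=o(N^{1/4})$ with a balanced split, and $K=o(N^{1/3})$ with the split $N_1=K$. Then $\Gamma_b$ just multiplies column $v$ by $\omega^{-bLv}$, and decoding is that of the scalar code $H$ together with a rescaling.

For smaller $N_2$ we take a larger $d$. The choice $d=K$ always gives $\delta=0$. The multiplier in $\Lambda_b$ has period $d$ in $s$, so $\Gamma_b$ acts on each column as a linear combination of cyclic shifts by multiples of $N_1/d$. Thus $\Gamma_b^{\pm1}$ consists of cyclic convolutions of length $d$, and adds $O(\log d)$ local operations per symbol to the final decoding. This involves no communication, but it is a real cost: when $d=N^{\Omega(1)}$ it has the same order as a column FFT. Theorem~\ref{thm:plain} gives an alternative that avoids it.
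\end{remark}

\begin{remark}[Final decoding]\label{rem:last}
If the output is wanted in natural order, Algorithm~\ref{alg:un} needs a third transpose, which gives each processor $M$ rows of $Z$. For $d=1$, the code \eqref{eq:out} acts on each row separately. After the same transpose among the $K$ successful processors, the final decoding is therefore local too.
\end{remark}

\section{Communication Cost of Coding}
We first recall the cost of a transpose. We then bound the cost of the coded algorithms, prove lower bounds, and combine these in the main theorem.

\subsection{Cost of a Transpose}
\begin{definition}[Exchange]
In exchange$(K,p,B)$ there are $p$ processors, $K$ of which are senders. Each sender must deliver a separate block of $B$ symbols to each of the $p$ processors. The case $K=p$ is all-to-all communication.
\end{definition}

For an integer $r\ge2$, let $\rho_r(p)$ be the number of integers in $[p]$ with exactly one nonzero digit in base $r$. Let $\sigma_r(p)$ be the total number of nonzero digits of all integers in $[p]$.

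\begin{theorem}[Radix-$r$ algorithm of Bruck et al.\ \cite{bruck}]\label{thm:bruck}
Exchange$(p,p,B)$ can be done with $C_1=\rho_r(p)$ and $C_2=B\sigma_r(p)$.
\end{theorem}

We will use the schedule itself. Label the processors by the integers modulo $p$. The block from $i$ to $j$ has \emph{offset} $(j-i)\bmod p$. For $\tau=0,1,\dots$ and each $1\le z<r$ with $zr^\tau<p$, there is one round. In it, each processor $i$ forwards to $i+zr^\tau$ the blocks it holds whose offset has digit $z$ in position $\tau$. Every processor always holds one block of each offset, which gives the stated cost.

Radix $2$ is the \emph{minimum-round regime}, which is the baseline of \cite{jlg}. Bit $\tau$ equals one for between $(K-2^\tau)/2$ and $K/2$ of the integers in $[K]$, so
\begin{equation}\label{eq:two}
\rho_2(K)=\lceil\log K\rceil,\qquad \sigma_2(K)=\tfrac K2\log K+O(K).
\end{equation}
Radix $K$ is the \emph{minimum-bandwidth regime}, with $\rho_K(K)=\sigma_K(K)=K-1$. At radix $r$, Algorithm~\ref{alg:un} takes $2\rho_r(K)$ rounds and bandwidth $2m\sigma_r(K)$, whatever the split $N=N_1N_2$.

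\begin{definition}[Negligible overhead]
A coded algorithm has negligible overhead at radix $r$ if, for the worst failure pattern,
\[
C_1\le(1+o(1))\,2\rho_r(K)\qquad\text{and}\qquad C_2\le(1+o(1))\,2m\sigma_r(K).
\]
It has negligible bandwidth overhead if the second inequality holds.
\end{definition}

Negligible overhead means that the communication time is at most $1+o(1)$ times the uncoded time, uniformly in $\alpha$ and $\beta$.

\subsection{Upper Bounds}
We may treat non-senders as senders of dummy blocks. Algorithm~\ref{alg:co} is then two calls to any all-to-all routine on $P$ processors, with block sizes $m$ and $(1+\delta)m$. The next lemma compares $P$ processors with $K$.

\begin{lemma}\label{lem:grow}
If $2\le r\le K$ and $R\le K$, then
\begin{align}
\rho_r(K)&\ge\tfrac{r-1}2\log_rK\ge\tfrac12\log K, & \sigma_r(K)&\ge\tfrac K8\log_rK,\label{eq:low}\\
\rho_r(P)&\le\left(1+\tfrac{2R}K\right)\rho_r(K)+1, & \sigma_r(P)&\le\left(1+\tfrac{8R}K\right)\sigma_r(K).\label{eq:grow}
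\end{align}
\end{lemma}
\begin{proof}
Each of the lowest $\lfloor\log_rK\rfloor\ge\frac12\log_rK$ digit positions contributes $r-1$ to $\rho_r(K)$. Since $r-1\ge\log r$, this gives the first bound in \eqref{eq:low}.

Choose $\tau\ge0$ with $r^\tau<K\le r^{\tau+1}$. An integer that is at least $K$ and has one nonzero digit is a multiple of $r^\tau$. Hence $\rho_r(P)-\rho_r(K)\le R/r^\tau+1$. Counting positive multiples of $r^\tau$ below $K$ gives $\rho_r(K)\ge\lceil K/r^\tau\rceil-1\ge K/(2r^\tau)$. This proves the first bound in \eqref{eq:grow}.

Cut $[K]$ into runs of $r^\tau$ consecutive integers, starting at $0$. The complete runs cover at least half of $[K]$. In each of them, each of the lowest $\tau$ digits is nonzero at least half of the time. Thus $\sigma_r(K)\ge\tau K/4$. Also $\sigma_r(K)\ge K-1\ge K/2$, so
\[
(\tau+2)K\le8\sigma_r(K).
\]
This gives the second bound in \eqref{eq:low}. Finally, $P\le2K\le r^{\tau+2}$ implies $\sigma_r(P)-\sigma_r(K)\le(\tau+2)R$, which gives the second bound in \eqref{eq:grow}.
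\end{proof}

Theorem~\ref{thm:bruck} and Lemma~\ref{lem:grow} give the following.

\begin{corollary}\label{cor:radix}
If $2\le r\le K$ and $R\le K$, Algorithm~\ref{alg:co} can be run with
\[
C_1\le2\left(1+\tfrac{2R}K\right)\rho_r(K)+2,\qquad C_2\le(2+\delta)\left(1+\tfrac{8R}K\right)m\sigma_r(K).
\]
\end{corollary}

At radix $2$ we can allow many more parity processors. We drop the dummy blocks and spread the senders evenly.

\begin{lemma}\label{lem:spread}
Let $K\le p<2K$ and $\lambda=\lceil\log p\rceil$. For any set of senders, exchange$(K,p,B)$ can be done with $C_1=\lambda$ and $C_2\le B\left(\frac{K+1}2\lambda+3K\right)$.
\end{lemma}
\begin{proof}
Relabel the processors so that the senders are $\lfloor cp/K\rfloor$, $c\in[K]$, and run the radix-$2$ schedule. Before round $\tau\in[\lambda]$, a block of offset $y$ has moved $y\bmod2^\tau$ places. The blocks held by a given processor therefore come from a cyclic interval of $2^\tau$ labels, which contains at most $2^\tau K/p+1$ senders.

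The sender determines $y\bmod2^\tau$, and the block is forwarded only if bit $\tau$ of $y$ is one. So the forwarded offsets of one sender form a progression of difference $2^{\tau+1}$ in $[2^\tau,p)$. It has at most $p/2^{\tau+1}+1/2$ terms. Each message in round $\tau$ thus has at most
\[
\left(\frac{2^\tau K}p+1\right)\left(\frac p{2^{\tau+1}}+\frac12\right)=\frac{K+1}2+\frac{2^{\tau-1}K}p+\frac p{2^{\tau+1}}
\]
blocks. Since $2^\lambda<2p$, the last two terms sum over $\tau$ to at most $K+p<3K$.
\end{proof}

\begin{theorem}\label{thm:many}
For every $P>K$, Algorithm~\ref{alg:co} can be run with
\[
C_1\le2\log P+6,\qquad C_2\le\left(1+\tfrac\delta2\right)n\,(\log K+O(1))+2n\log(P/K),
\]
where the implied constant is absolute.
\end{theorem}
\begin{proof}
We treat both transposes alike, and begin by copying the data to teams of processors, as in \cite[Remark 1]{wr22}. Split the processors into $g=\lfloor P/K\rfloor$ teams with sizes in $[K,2K)$, so that one team contains all the senders. In every other team, give the senders $K$ distinct representatives.

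Each sender broadcasts the $n$ symbols that it is about to encode (its input block, or $\tilde Y_i$) to its representatives along a binomial tree. The trees are disjoint, so this takes $\lceil\log g\rceil$ rounds and bandwidth $n\lceil\log g\rceil$. Each sender or representative then performs Step 1, or Step 4, for the destinations in its own team.

Finally all teams apply Lemma~\ref{lem:spread} in parallel, with $\lambda\le\log K+2$. For every team size in $[K,2K)$, a message in round $\tau$ has at most $(K+1)/2+2^{\tau-1}+K/2^\tau$ blocks, by the last display in that proof. The parallel execution therefore has bandwidth $B\bigl(\frac K2\log K+O(K)\bigr)$ at most. Adding the costs for $B=m$ and $B=(1+\delta)m$ proves the theorem.
\end{proof}

We next show what can be done without changing the codes of \cite{jlg}. A successful systematic processor can twiddle and encode its own rows, so only the lost rows need distributed encoding.

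\begin{theorem}\label{thm:plain}
Let $K=o(\sqrt N)$, $R=o(K)$ and $2\le r\le K$. For any $G$ and $H$, the stage inputs $\sum_aG_{a,i}X^{\rm row}_a$ and $\sum_bH_{b,j}W_b$ of \cite{jlg} can be delivered with negligible bandwidth overhead at radix $r$. If also $r\to\infty$, the overhead is negligible in rounds as well.
\end{theorem}
\begin{proof}
The first stage needs local encoding and one exchange$(K,P,m)$. After that stage, perform a second exchange$(K,P,m)$ with the following blocks. Each successful processor $i\in S$ sends the $b$-th column group of its output to systematic processor $b$. If $i<K$, it knows the $i$-th row group of $W$, and it sends the $i$-th row group of $\sum_bH_{b,j}W_b$ to each parity processor $j$. By Lemma~\ref{lem:grow}, these two exchanges at radix $r$ cost at most $1+o(1)$ times as much as Algorithm~\ref{alg:un}, in both measures.

Systematic processor $b$ now decodes and twiddles locally to get $W_b$. The parity processors lack only the row groups indexed by $[K]\setminus S$, and there are at most $R$ of these. Each systematic processor cuts the corresponding part of $W_b$, in the same way, into $K$ pieces of at most $B=\lceil Rm/K\rceil$ symbols. An exchange$(K,K,B)$ brings all the $c$-th pieces to processor $c$, which encodes them with $H$. An exchange$(K,P,B)$ delivers the results.

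Run these two small exchanges at radix $r'=\lceil\sqrt r\,\rceil$. Integers below $P$ have $O(\log_rK)$ digits in base $r'$. By \eqref{eq:low}, the added bandwidth is $O(BK\log_rK)=O(B\sigma_r(K))$. This is negligible because $B/m\le R/K+1/m\to0$. The number of added rounds is $O(\sqrt r\log_rK)=O(\rho_r(K)/\sqrt r)$.
\end{proof}

\subsection{Lower Bounds}
Our lower bounds allow arbitrary linear network coding.

\begin{definition}[Linear two-stage algorithm]\label{def:two}
Such an algorithm has two communication phases, whose schedules do not depend on $\bm x$. Every transmitted symbol is a linear combination of symbols known to its sender. At the end of each phase, each of the $P$ processors has a stage input of $n$ linear forms in $\bm x$, and any $K$ of these stage inputs determine $\bm x$. The first phase starts from the input blocks. The second starts only from the outputs of $K$ successful processors, each an invertible linear image of that processor's first-stage input.

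The algorithm has a column-wise first code if each first-stage input consists of $m$ forms in each of the $K$ input blocks.
\end{definition}

Both Algorithm~\ref{alg:co} and the algorithm of \cite{jlg} are of this kind, with column-wise first codes.

\begin{theorem}\label{thm:rounds}
Every linear two-stage algorithm has $C_1\ge2\log(R+1)$.
\end{theorem}
\begin{proof}
Each phase starts with $K$ processors that hold $n$ forms each. Fix one of them. After $\tau$ rounds, its data has influenced at most $2^\tau$ processors, itself included. If $2^\tau\le R$, some $K$ processors know only combinations of the other $(K-1)n<N$ forms. They cannot determine $\bm x$.
\end{proof}

If symbols are only stored and forwarded, each sender in the first phase of Algorithm~\ref{alg:co} must transmit $(P-1)m$ symbols. The next theorem shows that, to first order in $R/K$, coding inside the network does not help.

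\begin{theorem}\label{thm:band}
If $R\le K/2$, every linear two-stage algorithm with a column-wise first code has
\[
C_2\ge n\left(2+\frac{R-1}{K+3R}\right).
\]
\end{theorem}
\begin{proof}
In the second phase, an unsuccessful processor must receive $n$ independent forms. It remains to bound the bandwidth $C$ of the first phase. In that phase, every processor sends at most $C$ symbols and receives at most $C$ symbols.

Let $I_c$ be the space of linear forms in input block $c$. The stage input of processor $i$ spans $O_i=\bigoplus_cO_{i,c}$, where $O_{i,c}\subseteq I_c$ has dimension $m$. Any $K$ of the spaces $O_i$ are independent. Let $Q$ be the span of all symbols received by parity processors. It contains $O_j$ for all $j\ge K$, so
\begin{equation}\label{eq:e}
\dim Q=Rn+e,\qquad 0\le e\le R(C-n).
\end{equation}
Parity processors start with no data, so $Q$ is spanned by the symbols sent to them by systematic processors. For $i\in[K]$, let $\phi_i$ be the number of symbols that $i$ receives from systematic processors. Counting all symbols sent by systematic processors gives
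\begin{equation}\label{eq:count}
KC\ge Rn+e+\sum_{i\in[K]}\phi_i .
\end{equation}

For $i\in[K]$, put $O_i'=\bigoplus_{c\ne i}O_{i,c}$ and $U_i=O_i'\cap(I_i+Q)$. The forms known to processor $i$ include $O_i'$, and span a space of dimension at most $\phi_i$ modulo $I_i+Q$. Hence
\begin{equation}\label{eq:phi}
\phi_i\ge(K-1)m-\dim U_i .
\end{equation}

We claim that $\sum_i\dim U_i\le4e$. Let $A\subseteq[K]$ have size $\lfloor K/2\rfloor$. Let $\pi_A$ be the projection that annihilates $I_c$ for $c\in A$ and fixes the other $I_c$. For $i\in A$ we have $\pi_AU_i\subseteq O_i\cap\pi_AQ$. For $j\ge K$ we have $\pi_AO_j\subseteq O_j\cap\pi_AQ$. All these subspaces are independent, because $|A|+R\le K$. By \eqref{eq:e}, the sum of the $\pi_AO_j$ over $j\ge K$ has codimension at most $e$ in $\pi_AQ$. Therefore
\begin{equation}\label{eq:A}
\sum_{i\in A}\dim\pi_AU_i\le e .
\end{equation}
Fix a basis of $O_i'$ that is a union of bases of the $O_{i,c}$. Select $\dim U_i$ coordinates onto which $U_i$ projects bijectively. Then $\dim\pi_AU_i$ is at least the number of selected coordinates that belong to blocks $c\notin A$. For a uniformly random $A$ and $c\ne i$,
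\[
\Pr(i\in A,\ c\notin A)=\frac{\lfloor K/2\rfloor\lceil K/2\rceil}{K(K-1)}\ge\frac14 .
\]
Taking expectations in \eqref{eq:A} proves the claim.

Combining the claim with \eqref{eq:e}--\eqref{eq:phi}, we get
\[
KC\ge(K+R-1)n-3e\ge(K+R-1)n-3R(C-n).
\]
This rearranges to $C\ge n+(R-1)n/(K+3R)$.
\end{proof}

\subsection{The Main Theorem}
\begin{theorem}\label{thm:main}
Let $K\to\infty$, and let $N_1,N_2$ be any multiples of $K$. Choose a divisor $d$ of $K$ such that $\delta\to0$ in \eqref{eq:delta}. The choice $d=K$ always works, and $d=1$ works if $K^2=o(N_2)$. Then Algorithm~\ref{alg:co} tolerates any $P-K$ failures in each FFT stage, and the following hold.
\begin{enumerate}
\item[(a)] If $P\le K^{1+o(1)}$, it can be run with negligible overhead at radix $2$. This condition on $P$ is necessary for any linear two-stage algorithm to have negligible overhead at radix $2$.
\item[(b)] If $P-K=o(K)$, it can be run with negligible overhead at any radix $2\le r\le K$. Within the range $P\le3K/2$, this condition is necessary for any linear two-stage algorithm with a column-wise first code to have negligible overhead at radix $K$.
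\end{enumerate}
\end{theorem}
\begin{proof}
Fault tolerance is Theorem~\ref{thm:correct}.

(a) If $\log(P/K)=o(\log K)$, Theorem~\ref{thm:many} gives $C_1\le(2+o(1))\log K$ and $C_2\le(1+o(1))\,n\log K$. By \eqref{eq:two}, the overhead is negligible. Conversely, negligible overhead and Theorem~\ref{thm:rounds} give $\log(R+1)\le(1+o(1))\log K$, so $P\le K^{1+o(1)}$.

(b) Sufficiency follows from Corollary~\ref{cor:radix}, since $\rho_r(K)\to\infty$ by \eqref{eq:low}. At radix $K$, the uncoded bandwidth is $2(K-1)m<2n$. For $R\le K/2$, Theorem~\ref{thm:band} shows that the coded bandwidth is larger by a factor of at least $1+(R-1)/(5K)$. This factor tends to $1$ only if $R=o(K)$.
\end{proof}

\section{Future Work}
When $N=O(K^3)$, Theorem~\ref{thm:main} uses $d>1$ and so pays the extra decoding arithmetic of Remark~\ref{rem:d}. Theorem~\ref{thm:plain} avoids that arithmetic, but adds $O(\log K)$ rounds at bounded radix. We do not know whether a scalar output code can reach the thresholds of Theorem~\ref{thm:main} at bounded radix throughout this range of $N$. It would also be useful to tolerate failures during the transposes, and to find choices of $G$ and $H$ that behave well in floating-point arithmetic when $P-K$ is large.

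\begin{thebibliography}{9}
\bibitem{jlg} H. Jeong, T. M. Low, and P. Grover, ``Coded FFT and its communication overhead,'' arXiv:1805.09891, 2018. See also ``Masterless coded computing: A fully-distributed coded FFT algorithm,'' in \emph{Proc. Allerton Conf.}, 2018.
\bibitem{huang} K.-H. Huang and J. A. Abraham, ``Algorithm-based fault tolerance for matrix operations,'' \emph{IEEE Trans. Comput.}, vol. C-33, no. 6, 1984.
\bibitem{jou} J.-Y. Jou and J. A. Abraham, ``Fault-tolerant FFT networks,'' \emph{IEEE Trans. Comput.}, vol. 37, no. 5, 1988.
\bibitem{yu} Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, ``Coded Fourier transform,'' arXiv:1710.06471, 2017.
\bibitem{wr22} C. Wang and N. Raviv, ``All-to-all encode in synchronous systems,'' in \emph{Proc. IEEE Information Theory Workshop}, 2022, arXiv:2205.05183.
\bibitem{wr24} C. Wang and N. Raviv, ``On the encoding process in decentralized systems,'' arXiv:2408.15203, 2024.
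\bibitem{bluestein} L. I. Bluestein, ``A linear filtering approach to the computation of discrete Fourier transform,'' \emph{IEEE Trans. Audio Electroacoust.}, vol. 18, no. 4, 1970.
\bibitem{evenodd} M. Blaum, J. Brady, J. Bruck, and J. Menon, ``EVENODD: An efficient scheme for tolerating double disk failures in RAID architectures,'' \emph{IEEE Trans. Comput.}, vol. 44, no. 2, 1995.
\bibitem{bruck} J. Bruck, C.-T. Ho, S. Kipnis, E. Upfal, and D. Weathersby, ``Efficient algorithms for all-to-all communications in multiport message-passing systems,'' \emph{IEEE Trans. Parallel Distrib. Syst.}, vol. 8, no. 11, 1997.
\end{thebibliography}
\end{document}
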